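\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}

\title{A Fully Distributed Algorithm with Size-Independent Delay in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study packet delay in wireless networks whose links know neither the topology nor the traffic rates, and learn only whether their own transmissions succeed. Assuming a common slot counter and independent Bernoulli arrivals, we give an algorithm whose delay does not depend on the size of the network. The expected delay is (i) constant for a single hop, and (ii) $O(d^{1+\varepsilon})$ along any given route of $d$ hops. This holds under any additive interference model, for all traffic that optimally tuned slotted ALOHA can carry with a margin $\varepsilon$ in rate, interference and success probability. In the physical (SINR) model with linear power and signals a constant factor above the noise threshold, the algorithm therefore has constant efficiency and constant single-hop delay in every metric space. With acknowledgements as the only feedback, constant delay was known for a single shared channel, while the bound for general networks was polylogarithmic in their size.
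\end{abstract}

\maketitle

\section{Introduction}

A wireless scheduling algorithm is judged by how much traffic it carries, how long packets wait, and how much the nodes need to know. These goals pull against each other. A link that transmits eagerly disturbs other links, often without being able to notice it, and a link that transmits cautiously keeps its own packets waiting.

The usual measure of throughput is the \emph{efficiency ratio}: the fraction of the throughput region of Tassiulas and Ephremides \cite{TE92} on which an algorithm keeps its queues stable. \'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} showed that in the physical (SINR) model, efficiency independent of the number $n$ of links can be had with no topological information at all. In their algorithm \alg{Reflect}, a backlogged link with arrival rate $m_u$ transmits with probability $2.5\,m_u$. Under linear power its efficiency is a constant in every metric space.

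The delay of \alg{Reflect} does not scale in the same way. A packet waits $1/(2.5\,m_u)$ slots in expectation even if the network is otherwise empty, and this is $\Omega(n)$ when $n$ conflicting links share the medium equally. Kesselheim \cite{Kess} obtained a delay per hop that is polylogarithmic in the network size, using a global clock and knowledge of that size. On a single shared channel, Goldberg, MacKenzie, Paterson and Srinivasan \cite{GMPS} obtained constant expected delay. It is natural to ask whether throughput and delay can both be independent of the size in an arbitrary network.

We show that they can. We give one algorithm, depending only on a margin $\varepsilon$, that works under every additive interference model. It handles all traffic that slotted ALOHA could carry with margin $\varepsilon$ if its transmission probabilities were chosen centrally (Definition~\ref{def:adm}). This includes all the rates for which \alg{Reflect} is proved stable in \cite{AHM}. Every single-hop packet has constant expected delay, however small the rate of its link. A packet that follows a given route of $d$ hops has expected delay $O(d^{1+\varepsilon})$, whatever the other routes are; no algorithm can take fewer than $d$ slots. No bound on the density or the degree of the network is needed. The links do not sense the carrier, exchange no control messages, and know neither $n$ nor any arrival rate.

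Unlike \alg{Reflect}, the algorithm needs a common slot counter. We also assume independent Bernoulli arrivals and, as in \cite{AHM}, reliable acknowledgements. The constants in our delay bounds are very large, and we have not tried to optimize them. Whether $O(d)$ delay is attainable remains open.

The main difficulty is that in a large network some links are overloaded at almost every moment. Excluding this by a union bound introduces a dependence on $n$. Overload can also spread, since the packets that are stuck at one link interfere with others. We trace it backwards from a single link, conditioning on one more packet at each step, and we clear the queues periodically so that the trace cannot be long. A second difficulty is that a multi-hop packet couples events that are far apart in time. We fix all its possible transmission periods when it is born, and control the remaining dependence with an inequality of Finner \cite{Finner}.

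Section~\ref{sec:alg} gives the algorithm and the results. Section~\ref{sec:prelim} defines the SINR model and collects some tools, and Section~\ref{sec:related} discusses earlier work. We prove the delay bound in Section~\ref{sec:proof} and derive the efficiency ratios in Section~\ref{sec:eff}.

\section{Algorithm and Result}
\label{sec:alg}

A network is a finite set $L$ of links, with an \emph{affectance} $a_v(u)\in[0,1]$ of $v$ on $u$ for all distinct $u,v\in L$. Time is divided into slots $0,1,2,\dots$, and every link knows the number of the current slot. A link can transmit one packet per slot. If $M$ is the set of transmitting links, then $u\in M$ succeeds whenever
\begin{equation}
\label{eq:success}
\sum_{v\in M\setminus\{u\}}a_v(u)<1 .
\end{equation}
We assume nothing about the outcome otherwise. The sender learns the outcome at the end of the slot. Affectance need not be symmetric. We use the convention $a_u(u)=1$, and $\log$ is to base $2$.

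The traffic consists of finitely many \emph{flows}. A flow $f$ has a \emph{route}, which is a finite sequence of links, possibly with repetitions. In each slot a packet of $f$ is \emph{born} with probability at most $m_f$, independently of all other flows and slots. The packet carries its route and its birth slot, and must be transmitted successfully on the links of the route in order. Its \emph{delay} is the number of slots this takes. The \emph{rate} $m_u$ of a link is the sum of $m_f$ over all occurrences of $u$ in routes.

\begin{defn}
\label{def:adm}
Let $0<\varepsilon\le 1/2$. For $x\in[0,1]^L$, let $X_v$ be independent Bernoulli variables with means $x_v$, and put
\[
\sigma_u=\Pro\Big(\sum_{v\ne u}a_v(u)X_v\le 1-\varepsilon\Big).
\]
The rates are \emph{$\varepsilon$-admissible} if there is an $x$ such that, for all $u\in L$,
\[
m_u\le(1-\varepsilon)\,x_u\sigma_u\qquad\text{and}\qquad\sigma_u\ge\varepsilon .
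\]
\end{defn}

Thus $x$ is a vector of ALOHA transmission probabilities that serves the rates with some room to spare. It appears only in the analysis.

\emph{Parameters.} Put $\lambda=3+2\ln(1/\varepsilon)$ and $B=\lceil 18/\varepsilon\rceil$. Fix powers of two $g\ge4/\varepsilon$ and $F\ge1024\,g(\lambda+2)$, and then a sufficiently large power of two $T$, all depending only on $\varepsilon$. Let
\[
w_0=FT,\qquad w_i=w_{i-1}^B,\qquad K_i=\frac{w_i}{128\,g\,2^i}\qquad(i\ge1).
\]
Throughout, we use without further comment inequalities that hold once $T$ is large in terms of $\varepsilon$. One such inequality is $K_i\ge w_i/w_{i-1}$.

\emph{Levels.} Level $0$ owns the slots not divisible by $g$. Level $i\ge1$ owns the slots congruent to $g2^{i-1}$ modulo $g2^i$. The \emph{level-$i$ block} number $j$ is the interval $[jw_i,(j+1)w_i)$. For $i\ge1$, it contains $128K_i$ slots of level $i$. These are divided into consecutive \emph{rounds} with parameters $k=K_i,K_i/2,\dots,1$, where the round with parameter $k$ has $32k+512w_{i-1}^2$ slots. The rounds fit, since $64K_i+512w_{i-1}^2\log w_i\le128K_i$. Any remaining slots are idle.

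\emph{Appointments.} Consider a packet born in slot $t$ with a route of $d$ hops. Put
\begin{equation}
\label{eq:spacing}
\hat d=d,\qquad S=\max\{3w_1,\lceil d^{\varepsilon}\rceil\}.
\end{equation}
Each hop $h=1,\dots,d$ has a fixed list of \emph{appointments}, each consisting of a level and a time interval. They are grouped into passes over the route.
\begin{itemize}
\item In the \emph{regular pass}, hop $h$ has \emph{due time} $t_h=t+(h-1)S$. It has a level-$0$ appointment from $t_h$ to the end of the level-$0$ block containing $t_h$. For each $i\ge1$ with $3w_i\le S$, it also has a level-$i$ appointment for block number $\lfloor t_h/w_i\rfloor+2$.
\item There is a \emph{rescue pass} for each $i$ with $w_{i-1}\ge\hat dS$. In it, hop $h$ has a level-$i$ appointment for block number $\lfloor t/w_i\rfloor+1+h$.
\end{itemize}
A regular appointment of level $i\ge1$ lies in $(t_h+w_i,\,t_h+3w_i)$. Hence the regular pass lies in $[t,t+dS)$. The rescue pass of level $i$ lies in $(t+w_i,\,t+w_i^2)$, because $d\le w_{i-1}$. So the appointments of a packet are disjoint, and they are ordered by pass, then by hop, then by level. A packet uses an appointment for hop $h$ only while $h$ is its next hop.

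\begin{algorithm}
\caption{Sieve (link $u$, in a slot of level $i$ that is not idle)}
\begin{algorithmic}[1]
\STATE $Q\leftarrow$ the packets at $u$ whose next hop has a level-$i$ appointment containing this slot
\IF{$i=0$}
\STATE With probability $\min\{1,|Q|/T\}$, transmit a uniformly random packet of $Q$
\ELSE
\STATE $k\leftarrow$ the parameter of the current round
\STATE Mark each packet of $Q$ independently with probability $1/(2k)$
\STATE Transmit one marked packet, if there is any
\ENDIF
\end{algorithmic}
\end{algorithm}

If an upper bound $D\ge2$ on the lengths of all routes is known, we may replace (\ref{eq:spacing}) by
\begin{equation}
\label{eq:spacingD}
\hat d=D,\qquad S=\max\{3w_1,\lceil(\log D)^{2B^2}\rceil\}.
\end{equation}

\begin{theorem}
\label{th:main}
For every $0<\varepsilon\le1/2$ there are $C,c>0$, depending only on $\varepsilon$, such that the following holds in every network with $\varepsilon$-admissible rates. Under \alg{Sieve}, every packet with a route of $d$ hops satisfies
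\[
\Ex(\mathrm{delay})\le Cd^{1+\varepsilon},\qquad
\Pro(\mathrm{delay}>\tau)\le\exp(-\tau^c)\quad\text{for all }\tau\ge Cd^{1+\varepsilon}.
\]
With the choice (\ref{eq:spacingD}), its expected delay is at most $Cd(\log D)^C$.
\end{theorem}

Here the probabilities are conditional on the birth of the packet in any given slot. Summing the tail bound over birth slots shows that the network is stable. In particular, under single-hop traffic the expected queue at $u$ is $O(m_u)$ at all times.

The terms in the next statement are defined in Section~\ref{sec:prelim}.

\begin{corollary}
\label{cor:sinr}
Fix $\varepsilon\le1/6$, and consider the SINR model in any metric space under Assumption~\ref{as:noise}.
\begin{enumerate}
\item With linear power, the bounds of Thm.~\ref{th:main} hold at a positive efficiency ratio that depends only on the model constants $\alpha$ and $\beta$.
\item With any length-monotone, sublinear power assignment, they hold at efficiency ratio $\Omega(\Delta^{-\alpha})$. If $\Delta$ is known, efficiency $\Omega(1/\log(2\Delta))$ can be achieved, with delays larger by a factor $O(\log(2\Delta))$.
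\end{enumerate}
\end{corollary}

A \emph{conflict graph}, possibly directed, is a network in which all affectances are $0$ or $1$.

\begin{corollary}
\label{cor:graph}
Let $\varepsilon\le1/e$. In a conflict graph, the bounds of Thm.~\ref{th:main} hold whenever $\sum_v a_v(u)m_v\le(1-\varepsilon)/e$ for every link $u$.
\end{corollary}

For single-hop traffic on a complete graph, this recovers the rate $1/e$ of \cite{GMPS}.

\section{Some Preliminaries}
\label{sec:prelim}

In the SINR model, link $u$ has a sender $s_u$ and a receiver $r_u$ in a metric space, a length $\ell_u=\operatorname{dist}(s_u,r_u)$, and a fixed power $P_u$. Write $d_{vu}=\operatorname{dist}(s_v,r_u)$. When the links of $M$ transmit, $u\in M$ succeeds if and only if
\[
\frac{P_u}{\ell_u^\alpha}\ \ge\ \beta\Big(N+\sum_{v\in M\setminus\{u\}}\frac{P_v}{d_{vu}^\alpha}\Big),
\]
where $\alpha>0$ is the path-loss exponent, $\beta>0$ is the threshold and $N\ge0$ is the noise. A set is \emph{feasible} if all its links succeed together. Following \cite{HW09,KV10}, for $v\ne u$ we put
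\[
a_v(u)=\min\Big\{1,\ c_u\frac{P_v}{P_u}\Big(\frac{\ell_u}{d_{vu}}\Big)^\alpha\Big\},\qquad
c_u=\frac{\beta}{1-\beta N\ell_u^\alpha/P_u}.
\]
Then (\ref{eq:success}) implies success. We make the same assumption on the noise as \cite{AHM}.

\begin{assumption}
\label{as:noise}
Every link has $P_u/\ell_u^\alpha\ge2\beta N$, so that $c_u\le2\beta$.
\end{assumption}

A power assignment is \emph{linear} if the signal $P_u/\ell_u^\alpha$ is the same for all links. It is \emph{length-monotone} and \emph{sublinear} if $\ell_u\le\ell_v$ implies both $P_u\le P_v$ and $P_u/\ell_u^\alpha\ge P_v/\ell_v^\alpha$. Let $\Delta$ be the ratio of the largest link length to the smallest, and $\Gamma$ the ratio of the largest signal to the smallest. Then $\Gamma=1$ for linear power, and $\Gamma\le\Delta^\alpha$ for length-monotone, sublinear power.

The \emph{throughput region} $\Lambda$ is the convex hull of the characteristic vectors of the feasible sets. No scheduler with the given powers and routes can sustain link rates outside $\Lambda$ \cite{TE92}. A guarantee holds at \emph{efficiency ratio} $\gamma$ if it holds whenever $(m_u)\in\gamma\Lambda$.

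We now return to general networks. Admissibility bounds the expected affectance on every link.

\begin{lemma}
\label{lem:lambda}
If $x$ is as in Definition~\ref{def:adm}, then $\sum_va_v(u)m_v\le\sum_va_v(u)x_v\le\lambda$ for all $u$.
\end{lemma}

\begin{proof}
Since $1-e^{-a}\ge a/2$ on $[0,1]$,
\[
\varepsilon\le\sigma_u\le e\cdot\Ex\exp\Big(-\sum_{v\ne u}a_v(u)X_v\Big)\le\exp\Big(1-\frac12\sum_{v\ne u}a_v(u)x_v\Big).
\]
Take logarithms, add $x_u\le1$, and use $m_v\le x_v$.
\end{proof}

We will use the following case of Finner's generalization of H\"older's inequality.

\begin{lemma}[\cite{Finner}]
\label{lem:finner}
Let $f_1,\dots,f_p$ be nonnegative functions of finitely many independent random variables. If each variable is an argument of at most $\nu$ of the functions, where $\nu\ge1$, then $\Ex\prod_jf_j\le\prod_j(\Ex f_j^{\nu})^{1/\nu}$.
\end{lemma}

\section{Related work}
\label{sec:related}

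The closest result for networks is that of Kesselheim \cite{Kess}. His protocols apply to general linear interference measures and to multi-hop routes, and they can be run with acknowledgements only. They use a global clock and know the network size and the injection rate. A packet advances one hop per frame, and the frames are polylogarithmic in the network size. Thm.~\ref{th:main} removes the number of links from both the algorithm and the bound. Kesselheim also treats adversarial injection, which we do not. The algorithm of \cite{AHM2} uses carrier sensing and has efficiency $\Omega(1/\log^2n)$ for all length-monotone, sublinear powers.

On a single channel, Raghavan and Upfal \cite{RU} obtained expected delay $O(\log n)$. Goldberg \emph{et al.}\ \cite{GMPS} obtained constant expected delay at every rate below $1/e$, using a global clock when the population is infinite. Our hierarchy, in which unserved packets move up a tree of time intervals with reserved slots, follows their idea. Without a clock, every backoff protocol is unstable for an infinite population \cite{Aldous,GL}. Cai \emph{et al.}\ \cite{Cai} study the value of a clock under adversarial wake-ups.

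Size-independent delay is known in graph models when links can coordinate. Examples are maximal scheduling \cite{Neely}, a variant of CSMA on graphs of polynomial growth \cite{SS}, and the multi-hop schedules of Jagabathula and Shah \cite{JS}. For arbitrary interference, low delay on a constant fraction of the whole throughput region is computationally hard \cite{STT}. The benchmark in Thm.~\ref{th:main} is the ALOHA region instead.

Several of our ingredients have precedents. Halving the contention of a batch round by round is the method of Ger\'eb-Graus and Tsantilas \cite{GT}; for the SINR model see Fangh\"anel, Kesselheim and V\"ocking \cite{FKV}. Dominating systems with dummy packets are standard \cite{RE}. Our analysis of level $0$ is a mean-field argument in the spirit of \cite{BMP}, made uniform over all networks. Tail bounds of the kind we draw from Finner's inequality appear in \cite{GLSS}. Lemma~\ref{lem:geom} and the partitioning by length come from \cite{AHM}.

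\section{Proof of the Delay Bound}
\label{sec:proof}

We first pass to a simpler system that dominates \alg{Sieve}. We then show that level $0$ leaves only a small load behind, and that each higher level clears what reaches it with very high probability.

Both (\ref{eq:spacing}) and (\ref{eq:spacingD}) give $\hat d\ge d$, $S\ge3w_1$, and the following two properties.
\begin{itemize}
\item[(P1)] $\log\hat d\le S^{1/(2B^2)}$.
\item[(P2)] If some flow has appointments of level $i\ge1$, then every flow has $d\le\sqrt{w_i}$ or $S\ge w_{i-1}^9$.
\end{itemize}
For (\ref{eq:spacing}), (P1) follows from $d\le S^{1/\varepsilon}$, and $d>\sqrt{w_i}$ gives $S\ge w_{i-1}^{\varepsilon B/2}\ge w_{i-1}^9$. For (\ref{eq:spacingD}), (P1) is immediate, and a level that is used has $S\ge3w_i$ or $D\le w_{i-1}$.

\subsection{A dominating system}

A \emph{potential packet} is a pair of a flow and a birth slot. A \emph{request} is an appointment of a potential packet, and it belongs to the link of its hop. In the dominating system some requests are \emph{issued}. An issued request is \emph{pending} from the start of its interval until it is served. It \emph{fails} if it is still pending at the end of the interval, and it is then discarded. A pass fails if one of its requests of highest level fails. Requests are issued as follows.
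\begin{itemize}
\item All level-$0$ requests of a packet are issued if the packet is born.
\item A regular request of level $i\ge1$ is issued if the level-$(i-1)$ request for the same hop fails.
\item All requests of a rescue pass are issued if the previous pass of the packet fails.
\end{itemize}
Thus requests are issued whether or not the packet has actually reached the link.

In a level-$0$ slot, each link selects among its pending level-$0$ requests as in \alg{Sieve}. In a round with parameter $k$, each pending request of that level is selected independently with probability $1/(2k)$. The \emph{load} of a set of requests on $u$ is the sum of $a_v(u)$ over their links $v$, with multiplicity. A selected request on $u$ is served exactly when the other selected requests have load less than $1$ on $u$.

\begin{lemma}
\label{lem:dom}
The two systems can be coupled so that \alg{Sieve} delivers each packet by the end of its first pass that does not fail.
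\end{lemma}

\begin{proof}
We maintain the invariant that whenever a packet is using an appointment, the corresponding request is pending.

At levels $i\ge1$, use the same coins in both systems. At level $0$, suppose a link has $q$ pending requests, of which $q'\le q$ are used by real packets. Each request is selected with probability $1/\max\{T,q\}$, and each real packet must be sent with probability $1/\max\{T,q'\}$. Let the real link send the packet of the selected request, if there is one. If $q\le T$, this gives the right law. If $q>T$, some request is always selected, and the real link makes up the difference with extra coins when that request has no real packet.

In all cases, a real link transmits only if one of its requests is selected. A served request is the only one selected on its link, since $a_u(u)=1$. So if a real packet is using a served request, that packet is sent and satisfies (\ref{eq:success}). This preserves the invariant within an appointment.

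If a packet starts to use a regular appointment of level $i\ge1$, it was still waiting at the end of the preceding appointment. That request therefore failed, and the new one is issued. In an issued pass that does not fail, every hop has a served request. By induction on $h$, the packet then completes hop $h$ by the end of the appointments for $h$, and so it is delivered. Consequently, if a packet is undelivered at the start of a rescue pass, the previous pass failed and the new requests are issued.
\end{proof}

From now on we work in the dominating system. It is a function of independent variables: the births, and the coins of each slot. For a set $E$ of potential packets, $\Pro_E$ and $\Ex_E$ denote probability and expectation given that all packets in $E$ are born.

\subsection{Level zero}

Fix $x$ as in Definition~\ref{def:adm}, and let $\mu_u=(1-\varepsilon/2)\sigma_u$. However many links affect $u$, a bounded number of linear inequalities suffices to guarantee its service rate.

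\begin{lemma}
\label{lem:tests}
There are $H$ and $\eta\in(0,1]$, depending only on $\varepsilon$, with the following property. Each link $u$ has at most $H$ vectors $\phi$ with $0\le\phi_v\le a_v(u)$, called its \emph{tests}. Suppose that $y\in[0,\infty)^L$ satisfies $\phi\cdot y\le\phi\cdot x+\eta$ for all tests of $u$, and that each link $v$ transmits independently with probability $\min\{1,y_v\}$. Then $u$ transmits and satisfies (\ref{eq:success}) with probability at least $\mu_uy_u$.
\end{lemma}

\begin{proof}
We will choose small constants $\theta$, $\xi$ and $\eta\le\varepsilon/8$, in this order. Let $X'_v$ indicate that $v$ transmits. We couple these variables with the variables $X_v$ of Definition~\ref{def:adm}. Call $v\ne u$ \emph{light} if $a_v(u)<\theta$, and \emph{heavy} otherwise.

The first test equals $a_v(u)$ on the light links and $0$ elsewhere. The sums of $a_v(u)X_v$ and of $a_v(u)X'_v$ over light links then have variance at most $\theta(\lambda+1)$, and the mean of the second exceeds that of the first by at most $\eta$. By Chebyshev's inequality, the second sum exceeds the first by at most $3\varepsilon/8$, except with probability $128\,\theta(\lambda+1)/\varepsilon^2$.

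Write $x(G)=\sum_{v\in G}x_v$, and similarly $y(G)$. The heavy links have total $x$-mass at most $\lambda/\theta$. Partition them into groups $G$ such that the values $a_v(u)$ in a group are within a factor $1+\varepsilon/2$, and each group is a singleton or has $x(G)\le\xi$. Greedy packing does this with a number of groups bounded in terms of $\varepsilon$, $\theta$ and $\xi$. Each group gives a test $\theta\mathbf 1_G$, so that $y(G)\le x(G)+\eta/\theta$.

Let $n_G$ and $n'_G$ be the sums of $X_v$ and of $X'_v$ over $G$. For a singleton, we can couple them so that $n'_G\le n_G$ except with probability $\eta/\theta$. For any other group,
\[
\Pro(n'_G\ge1)\le y(G),\qquad\Pro(n'_G\ge2)\le y(G)^2,\qquad\Pro(n_G\ge1)\ge x(G)-x(G)^2 ,
\]
so we can do the same except with probability $\eta/\theta+x(G)^2+y(G)^2$. Couple different groups independently. For $\eta\le\theta$, these errors sum to at most $3\xi\lambda/\theta+3H\eta/\theta$, where $H$ is the bound on the number of groups plus two.

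Choose the constants so that all the errors together are at most $\varepsilon^2/4$. Outside the error events, $\sum_{v\ne u}a_v(u)X_v\le1-\varepsilon$ implies
\[
\sum_{v\ne u}a_v(u)X'_v\le(1+\varepsilon/2)(1-\varepsilon)+3\varepsilon/8<1 .
\]
So (\ref{eq:success}) holds with probability at least $\sigma_u-\varepsilon^2/4\ge(1-\varepsilon/4)\sigma_u$. The last test is $\mathbf 1_{\{u\}}$. It gives $y_u\le1+\eta$, so $u$ transmits with probability at least $y_u/(1+\eta)$. Finally, $(1-\varepsilon/4)/(1+\eta)\ge1-\varepsilon/2$.
\end{proof}

\begin{lemma}
\label{lem:zero}
In each level-$0$ block, the level-$0$ requests that fail have expected load at most $(\lambda+2)T$ on every link.
\end{lemma}

\begin{proof}
In this proof, implied constants depend on $\varepsilon$ but not on $T$. Number the slots of the block $0,\dots,FT-1$, and let $\chi_j$ indicate that slot $j$ has level $0$. Since $S>w_0$, a packet has at most one due time in the block. Hence the requests of the block are issued independently.

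Let $A_v(j)$ be the number of requests issued on $v$ in slot $j$, so that $\Ex A_v(j)\le m_v$. Let $Q_v(j)$ be the number pending after these arrivals, let $Z_v(j)\in\{0,1\}$ be the number served in the slot, and put $Y=Q/T$. Define
\[
b(t,r)=\sup\ \Pro_E\big(\phi\cdot Y(t)>\phi\cdot x+\eta\big),
\]
where the supremum is over links $u$, vectors with $0\le\phi_v\le a_v(u)$, and sets with $|E|\le r$. We claim that for $r\le\sqrt T$,
\begin{equation}
\label{eq:gronwall}
b(t,r)\le\frac{C_0}{\sqrt T}+\frac{C_0}{T}\sum_{j<t}b(j,r+1),\qquad C_0=O(1).
\end{equation}

Fix $u,\phi,E$ and $t$, and let $\phi_v(j)=\phi_v\prod_{j\le l<t}(1-\chi_l\mu_v/T)$. Using $Q(j+1)=Q(j)-Z(j)+A(j+1)$ and telescoping $\phi(j)\cdot Q(j)$, we get
\begin{equation}
\label{eq:telescope}
\phi\cdot Q(t)=\sum_{j\le t}\phi(j)\cdot A(j)+\sum_{j<t}\sum_v\phi_v(j+1)\big(\chi_j\mu_vY_v(j)-Z_v(j)\big).
\end{equation}

Consider the first sum. Among any $l$ consecutive slots, at least $(1-\varepsilon/4)l-1$ have level $0$. Also $m_v/\mu_v\le(1-\varepsilon/2)x_v$. Summing a geometric series gives, for large $T$,
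\[
m_v\sum_{j\le t}\phi_v(j)\le\phi_vm_ve^{1/T}\Big(1+\frac{T}{(1-\varepsilon/4)\mu_v}\Big)\le T\phi_vx_v .
\]
Under $\Pro_E$, the first sum thus has mean at most $T\phi\cdot x+r$. It consists of independent terms in $[0,1]$, one for each request, so its variance is at most $\lambda T$.

In the second sum, replace $Z_v(j)$ by its conditional mean $\bar Z_v(j)$, given the history up to and including the arrivals of slot $j$. The difference is a martingale. Let $TW$ be the load on $u$ of all requests issued in the block. Then $\Ex_EW^2=O(1)$, and the conditional variance of each martingale increment is at most $W+W^2$. So the martingale has variance $O(T)$.

Call $v$ \emph{congested} in slot $j$ if $Y(j)$ violates one of the tests of $v$. By Lemma~\ref{lem:tests}, the term $\chi_j\mu_vY_v(j)-\bar Z_v(j)$ is at most $0$ unless $v$ is congested, and it is always at most $Y_v(j)$. Take any request on $v$, and add its packet to $E$. Under this conditioning, $v$ is congested in slot $j$ with probability at most $Hb(j,r+1)$. Summing over the requests of the block, weighted by their birth probabilities, gives
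\[
\Ex_E\sum_{v\text{ congested}}a_v(u)Y_v(j)\le\frac{\lambda FT+r}{T}\,H\,b(j,r+1).
\]
Together, these estimates and (\ref{eq:telescope}) yield
\[
\Ex_E\big(\phi\cdot Y(t)-\phi\cdot x\big)_+\le O(T^{-1/2})+O(1/T)\sum_{j<t}b(j,r+1),
\]
and (\ref{eq:gronwall}) follows by Markov's inequality.

Now iterate (\ref{eq:gronwall}) $p=\lfloor\sqrt T\rfloor$ times. There are at most $(FT)^l/l!$ decreasing sequences of $l$ slots, so
\[
b(t,0)\le\frac{C_0e^{C_0F}}{\sqrt T}+\frac{(C_0F)^p}{p!}.
\]
This tends to $0$ as $T\to\infty$, uniformly over networks. Take $\phi_v=a_v(u)$ and $t=FT-1$. By the Cauchy--Schwarz inequality, the expected load of the failed requests is at most $T(\lambda+\eta)+T\sqrt{b(t,0)\,\Ex W^2}\le(\lambda+2)T$.
\end{proof}

\subsection{Higher levels}

The \emph{stamp} of a regular request is the due time of its hop. The stamp of a rescue request is the birth slot of its packet, which is also a due time. Call a random variable \emph{$\rho$-local at $t$} if it is determined by the coins of the slots in $[t-\rho,t+\rho]$ and the births of the potential packets with a due time in that interval.

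\begin{lemma}
\label{lem:local}
For $i\ge1$, the event that a level-$i$ request is issued is $2w_{i-1}^2$-local at its stamp.
\end{lemma}

\begin{proof}
We prove by the same induction that the history of the level-$i$ requests in a level-$i$ block is $w_i^2$-local at the first slot of the block. This is clear for $i=0$.

Let $i\ge1$. Whether a level-$i$ request is issued is decided by the preceding request or the preceding pass of its packet. These lie in blocks of lower levels that start within $w_{i-1}^2$ of the stamp, which gives the lemma for level $i$. The requests of a level-$i$ block have stamps within $(w_{i-1}+2)w_i$ of its first slot. Since $(w_{i-1}+2)w_i+2w_{i-1}^2\le w_i^2$, the claim about the block follows.
\end{proof}

For the next two lemmas, fix a level $i\ge1$ that some flow uses, and a block of that level. Write $w=w_i$, $z=w_{i-1}$ and $K=K_i$, so that $w=z^B$ and $K\ge w/z$. By requests we now mean the level-$i$ requests of this block.

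No flow uses level $i$ in two different passes. So for each flow and each hop, the stamps of the requests are distinct and lie in an interval of $w$ slots. By Lemma~\ref{lem:lambda}, the requests of born packets have expected load at most $\lambda w$ on every link. Both lemmas assume that much less than this is issued:
\begin{equation}
\label{eq:mean}
\text{the issued requests have expected load at most $K/4$ on every link.}
\end{equation}

\begin{lemma}
\label{lem:overload}
Assume (\ref{eq:mean}). For every link $u$ and every $E$ with $|E|\le z$, the issued requests have load more than $K$ on $u$ with $\Pro_E$-probability at most $e^{-z^2/3}$.
\end{lemma}

\begin{proof}
Packets with a rescue pass of level $i$ have $d\le z$. Hence all stamps lie in $z$ consecutive level-$i$ blocks. Cut these blocks into \emph{cells} of $z^2$ slots; there are fewer than $w$ cells. For a cell $I$, let $V_I$ be the load on $u$ of the requests with stamps in $I$ whose packets are born. Let $U_I\le V_I$ be the load of those that are issued.

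Packets contribute to $V_I$ independently, each at most $z^2$, and $\Ex V_I\le\lambda z^2$. Since $e^y\le1+2y$ on $[0,1]$, we have $\Ex_E\exp(V_I/z^2)\le e^{2\lambda+z}$. Therefore
\begin{equation}
\label{eq:cell}
\Pro_E(V_I>z^4)\le e^{-z^2/2}.
\end{equation}

Let $U'_I=\min\{U_I,z^4\}$. By Lemma~\ref{lem:local}, it depends only on the coins of slots within $2z^2$ of $I$, and on the births of packets due in those slots. So the coins of one slot affect at most five cells. All the slots involved lie in an interval of length $2zw$. By (P2), the birth of one packet therefore affects at most
\[
5\min\Big\{d,\ \frac{2zw}{S}+1\Big\}\ \le\ \nu:=\frac{w}{4z^7}
\]
cells.

The cells affected by packets of $E$ contribute at most $z\cdot\nu\cdot z^4\le K/4$ to $\sum_IU'_I$. Let $U$ be the sum of $U'_I$ over the other cells. Its law is the same under $\Pro_E$ and $\Pro$, and $\Ex U\le K/4$. Lemma~\ref{lem:finner}, applied to these cells, gives
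\[
\Ex\exp\Big(\frac{U}{\nu z^4}\Big)\le\prod_I\Big(\Ex\exp(U'_I/z^4)\Big)^{1/\nu}\le\exp\Big(\frac{2\,\Ex U}{\nu z^4}\Big).
\]
Hence $\Pro_E(U>3K/4)\le\exp(-K/(4\nu z^4))\le e^{-z^2}$. Adding (\ref{eq:cell}) over all cells proves the lemma.
\end{proof}

The next lemma is the key step. It shows that overload elsewhere in the network is unlikely to reach a given request within the few rounds of a block.

\begin{lemma}
\label{lem:batch}
Assume (\ref{eq:mean}). Given that its packet is born, a request fails with probability at most $e^{-z}$.
\end{lemma}

\begin{proof}
Let $R=\log K+1$ and $k_j=K/2^j$, so that rounds $0,\dots,R-1$ have parameters $k_0,\dots,k_{R-1}$, and $k_R=1/2$. Let $Y_j(u)$ be the load on $u$ of the requests pending after $j$ rounds. Put
\[
b_j(r)=\sup_{u,\ |E|\le r}\Pro_E\big(Y_j(u)>k_j\big).
\]
Fix a round $j$, a link $u$ and a set $E$ with $|E|\le r<z$, and write $k=k_j\ge1$. Call a request on $v$ that is pending at the start of the round \emph{crowded} if $Y_j(v)>k$, and \emph{free} otherwise.

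We bound the crowded requests by adding the packet of each to $E$. A packet has at most $w$ requests in the block. So the crowded requests have expected load at most $(\lambda+r)w\,b_j(r+1)$ on $u$. By Markov's inequality, their load exceeds $k/4$ with probability at most $4(\lambda+r)w\,b_j(r+1)$.

For the free requests, condition on the history before the round, and suppose that $Y_j(u)\le k$. In each slot, a pending free request is selected with probability $1/(2k)$. The other selected requests have expected load at most $1/2$ on its link, so it is served with probability at least $1/(4k)$. Let $Z$ be the load on $u$ of the free requests served in one slot. As long as the pending free requests have load more than $k/4$ on $u$, we have, given the past,
\[
\Ex Z\ge\frac1{16},\qquad\Ex Z^2\le\frac12+\frac14<1 .
\]
The second bound holds because $Z$ is at most the load of the selected requests, which is a sum of independent terms in $[0,1]$ with mean at most $1/2$. It follows that
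\[
\Ex e^{-Z/16}\le1-\frac1{256}+\frac1{512}\le e^{-1/512}.
\]
The values of $Z$ sum to at most $k$ over the round. Applying the last bound slot by slot, the probability that the free load stays above $k/4$ for the whole round is at most
\[
e^{k/16}\,e^{-(32k+512z^2)/512}=e^{-z^2}.
\]

If the crowded load and the remaining free load are both at most $k/4$, then $Y_{j+1}(u)\le k_{j+1}$. Thus
\[
b_{j+1}(r)\le b_j(r)+4(\lambda+r)w\,b_j(r+1)+e^{-z^2}.
\]
Lemma~\ref{lem:overload} gives $b_0(z)\le e^{-z^2/3}$, and $2+4(\lambda+z)w\le w^2$. By induction, $b_j(r)\le w^{2j}e^{-z^2/3}$ whenever $j\le R$ and $r+j\le z$. A request that fails puts load $1>k_R$ on its own link. Since $R\le\log w=B\log z<z$, its conditional failure probability is at most
\[
b_R(1)\le w^{2\log w}e^{-z^2/3}\le e^{-z}.\qedhere
\]
\end{proof}

\subsection{From levels to delay}

\begin{proof}[Proof of Thm.~\ref{th:main}]
We show by induction on $i$ that (\ref{eq:mean}) holds at every level $i\ge1$ that is used. Probabilities concerning a request are conditional on the birth of its packet.

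A level-$1$ block has no rescue requests. Its issued requests come from the failures in $w_1/w_0$ blocks of level $0$. By Lemma~\ref{lem:zero}, their expected load is at most $(\lambda+2)w_1/F\le K_1/4$.

For $i\ge2$ we claim that
\begin{equation}
\label{eq:issue}
\text{each level-$i$ request is issued with probability at most } w_i^{-3}.
\end{equation}
This gives (\ref{eq:mean}), since $\lambda w_i\cdot w_i^{-3}\le K_i/4$. Let $l$ be the highest level below $i$ that the packet uses. Then $l\ge1$, because $S\ge3w_1$. By Lemma~\ref{lem:batch} and induction, a regular request is issued with probability at most $\exp(-w_{l-1})$, and a rescue request with probability at most
\begin{equation}
\label{eq:rescue}
d\exp(-w_{l-1}).
\end{equation}
In the regular pass, and in every rescue pass but the first, we have $l=i-1$ and so $w_{l-1}=w_i^{1/B^2}$. As $d\le w_i$ in a rescue pass, (\ref{eq:issue}) follows in these cases. In the first rescue pass, $3w_{l+1}>S$ and $w_{i-2}<\hat dS$. Therefore
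\begin{equation}
\label{eq:first}
w_{l-1}>(S/3)^{1/B^2},\qquad w_i<(\hat dS)^{B^2}.
\end{equation}
By (P1), and since $S\ge3w_1$ is large,
\[
\ln(dw_i^3)\le(3B^2+1)\big(S^{1/(2B^2)}+\ln S\big)\le(S/3)^{1/B^2}.
\]
So (\ref{eq:issue}) holds here as well, and the induction is complete.

By (\ref{eq:issue}), almost surely only finitely many passes of a packet are issued. By Lemma~\ref{lem:dom}, its delay is at most $dS$ if no rescue pass is issued, and at most $w_i^2$ if the last one issued has level $i$. Hence
\[
\Ex(\mathrm{delay})\le dS+\sum_{i\ge2}w_i^2\cdot w_i^{-3}\le dS+1 .
\]
Substituting (\ref{eq:spacing}) or (\ref{eq:spacingD}) gives the two bounds on the expectation.

For the tail bound, use (\ref{eq:spacing}). Then $\hat dS\le S^{1+1/\varepsilon}\le S^{B/9}$, so (\ref{eq:first}) gives $w_{l-1}\ge S^{1/(2B^2)}\ge w_i^{4/B^5}$ for the first rescue pass. The bound $w_{l-1}\ge w_i^{4/B^5}$ also holds for the later ones. Let $\tau\ge dS$, and let $i$ be the lowest rescue level of the packet with $w_i^2>\tau$. The delay exceeds $\tau$ only if that pass is issued. By (\ref{eq:rescue}), this has probability at most
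\[
w_i\exp\big(-w_i^{4/B^5}\big)\le\exp\big(-w_i^{2/B^5}\big)\le\exp\big(-\tau^{1/B^5}\big).\qedhere
\]
\end{proof}

\noindent\textbf{Remark:}
Some lower bound on $\sigma_u$ is needed in Definition~\ref{def:adm}, even for centralized schedulers. Take $k$ groups of links, where a transmission fails exactly when some link of an earlier group transmits. Give each group single-hop traffic of total rate $1$, divided evenly among its links. Choosing the group sizes in turn and large enough, we can set $x_u=2m_u/\sigma_u<1$. All the other conditions then hold with $\varepsilon=1/2$.

However, each slot serves only one group. In the first $t$ slots, $kt$ packets are born in expectation, and at least $(1-1/e)kt$ pairs of a group and a slot are expected to see a birth. At most $(t+k)k/4$ of these pairs can have a packet delivered with delay at most $k/4$. So the average delay is $\Omega(k)$.

\section{Efficiency}
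\label{sec:eff}

It remains to check admissibility in the two models. We begin with graphs.

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Put $y_u=em_u/(1-\varepsilon)$ and $x_u=y_u/(1+y_u)$, so that $\sum_va_v(u)y_v\le1$ for every $u$. Then $\sigma_u$ is the product of $(1+y_v)^{-1}$ over the links $v\ne u$ with $a_v(u)=1$. Hence $\sigma_u\ge1/e\ge\varepsilon$, and
\[
x_u\sigma_u=y_u\prod_{v:\,a_v(u)=1}(1+y_v)^{-1}\ge\frac{y_u}{e}=\frac{m_u}{1-\varepsilon}.\qedhere
\]
\end{proof}

For the SINR model we use the key lemma of \cite{AHM}. We state it in terms of $\Gamma$ and include a short proof.

\begin{lemma}
\label{lem:geom}
Let $\kappa=2+3^\alpha(2+1/\beta)$. For every feasible set $M$ and every link $u$,
\[
\sum_{v\in M\setminus\{u\}}a_v(u)\le\kappa\Gamma .
\]
\end{lemma}

\begin{proof}
Assume $M\ne\emptyset$. Let $u'\in M$ have the receiver closest to $r_u$, at distance $\rho$. Let $M'$ be the set of $v\in M$ with $d_{vu}<\rho/2$.

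The links of $M'$ are longer than $\rho/2$, and their senders are within $\rho$ of each other. If $v$ has the least power in $M'$, then all senders of $M'$ are within $3\ell_v$ of $r_v$. Since $v$ succeeds, $|M'|\le1+3^\alpha/\beta$.

For $v\in M\setminus(M'\cup\{u'\})$ we have $d_{vu'}\le d_{vu}+\rho\le3d_{vu}$. Since $u'$ succeeds, these links cause interference at most $3^\alpha P_{u'}/(\beta\ell_{u'}^\alpha)$ at $r_u$. By Assumption~\ref{as:noise}, their affectance on $u$ is at most $2\cdot3^\alpha\Gamma$. Each link of $M'\cup\{u'\}$ adds at most $1$.
\end{proof}

Suppose that $(m_u)\in\gamma\Lambda$ with $\gamma=1/(6\kappa\Gamma)$. Take the probabilities of \alg{Reflect}, $x_u=2.5\,m_u\le1$. Lemma~\ref{lem:geom} gives $\sum_{v\ne u}a_v(u)x_v\le5/12$. For $\varepsilon\le1/6$, Markov's inequality then gives $\sigma_u\ge1/2$, and so
\[
(1-\varepsilon)x_u\sigma_u\ge\frac56\cdot\frac52\cdot\frac12\,m_u\ge m_u .
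\]
The rates are thus $\varepsilon$-admissible. This proves Corollary~\ref{cor:sinr}, apart from its last claim.

\subsection{Link partitioning}

Suppose that $\Delta$ is known, and let $k=\lfloor\log\Delta\rfloor+2$. Put link $u$ in class $\lfloor\log\ell_u\rfloor\bmod k$. Within a class, lengths differ by a factor of at most $2$, and signals by a factor of at most $2^\alpha$. Group the slots into frames of $k$, give each class one slot of every frame, and hold new packets until the next frame begins.

Regard a frame as one slot of a new network, in which the affectance between different classes is $0$. Each flow becomes $k$ independent flows, so the rates are multiplied by $k$. The argument above, applied within each class, shows that these rates are $\varepsilon$-admissible when $\gamma=1/(6\kappa2^\alpha k)$. Thm.~\ref{th:main} then bounds the delay measured in frames. This completes the proof of Corollary~\ref{cor:sinr}.

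\end{document}
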